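# RAFT: Optimal Running Weight Averages in a Low-Precision Accumulator

Claude

*Autonomous unpublished manuscript*

## Abstract

SWALP averages low-precision SGD iterates, but its guarantees assume that the average is stored in high precision. We determine how accurate the average can be when it is stored in $B$ bits per weight and must remain usable after every update. For iterates with noise level $s$, and $\eta=2^{-B}$, the optimal squared error after $t$ updates is of order
$$\frac{s^2}{t}+\Big(\frac{s^2}{t}\Big)^{3/5}(s\eta)^{2/5}+\eta^2 .$$
It is attained by RAFT, an accumulator in which weights take turns forgetting and rebuilding their low digits. For strongly convex objectives, with weights and average both on a grid of gap $\delta$, RAFT reaches a noise ball of size $O(\delta^2)$. The quantized averaging proposed with SWALP can stall at order $\delta^{3/2}$.

## 1. Introduction

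Storing weights in a few bits saves memory, but rounding adds noise to training. With quantization gap $\delta$, low-precision SGD can be left with squared error of order $\delta$ at every step size. Yang et al. (2019) showed that stochastic weight averaging (Izmailov et al., 2018) reduces this to $O(\delta^2)$. The average in their theorems is a high-precision copy of the model.

Their experiments also try a quantized average, which in fixed point reads
$$Y_t=Q_\eta\Big(Y_{t-1}+\frac{X_t-Y_{t-1}}{t}\Big),\qquad Y_0=0. \tag{1}$$
Here $X_t$ is the $t$-th model averaged, and $Q_\eta$ is stochastic rounding to gap $\eta$. They found that 9 bits were enough to average 8-bit weights, and gave no analysis of this variant.

Rule (1) holds a usable model at all times, so the average can be evaluated during training and training can stop at any point. This is a real constraint when memory is scarce, because the same bits must hold the current answer and collect evidence for a better one. In this paper, we ask how fast a low-precision average can improve while it remains usable. Our contributions are as follows.

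- We compute the error floor of (1), with its leading constant. On the quadratic example of Yang et al., it is at least of order $\delta^{3/2}$ when $\eta=\delta$, for every step size.
- We propose RAFT (Running Average by Forgetting in Turns). It keeps improving at rate $t^{-3/5}$ after (1) has stalled, until it reaches the resolution of the format.
- We prove a matching lower bound for all accumulators, including time-varying and randomized ones. Up to a factor $(\log T)^{1/5}$, it also holds on a $T$-step trajectory of low-precision SGD.
- We show that (1) is optimal up to a constant on long arbitrary sequences. Any improvement must therefore use the statistics of the iterates.

The results concern rates. The constants are large, and we report no experiments.

## 2. Related Works

**Low-Precision Training State.** HALP (De Sa et al., 2018) obtains high accuracy by recentering around a high-precision offset. ECO (Nikdan et al., 2026) trains without master weights. Topollai and Choromanska (2026) and Zhan et al. (2026) analyze stalling and noise in quantized exponential moving averages. These works study particular update rules, whereas we optimize over all rules with a given memory.

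**Estimation with Finite Memory.** A time-invariant machine with $S$ states estimates the bias of a coin with optimal squared error $\Theta(1/S)$ (Samaniego, 1973; Leighton and Rivest, 1986; see the survey of Berg et al., 2024). Access to a clock helps (Cover, 1969; Wagner, 1972).

The closest work is that of Wu, Wang and Deng (2026). They estimate a mean by a scheduled computation in which modular counters fix the digits from the least significant one upward. This order also appears in phase estimation (Kitaev, 1995). Our digit subroutine is of this kind, and we claim no novelty for it or for the rate it gives at a single scheduled time. Sharing one counter among candidate values by a time schedule is also known (see Lemma C.4 of arXiv:2612.32352).

Such procedures do not directly give a good running average. Restarting at doubling horizons requires storing the old answer while computing the new one. This splits the register in half and leaves squared error of order $1/S$ again. To our knowledge, the optimal error under an accuracy requirement at all times has not been determined before.

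**Lower Bounds.** Braverman, Garg and Woodruff (2020) and Braverman, Garg and Zamir (2021) prove memory lower bounds for testing a coin with a clock. The latter identify a threshold at bias $n^{-1/3}$ for $n$ flips. The cube root in our Lemma 1 reflects the same phenomenon. Our lemma counts only the states compatible with a given answer, which lets accuracy at intermediate times enter the bound.

## 3. Methods

### 3.1 Quantization

The quantizer $Q_\eta$ rounds a real number to one of its two neighbors in $\eta\mathbb Z$, without bias and with fresh randomness. We scale the format to $[-\frac12,\frac12)$, so $B$ bits give gap $\eta=2^{-B}$. Following the analysis of Yang et al., we ignore overflow in SGD and in (1). We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The constant $C$ may change between lines and is universal unless stated otherwise.

Each weight has its own accumulator, so consider a scalar stream $X_1,X_2,\dots$. A **$B$-bit accumulator** has a fixed initial state and evolves by
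$$Z_t=F_t(Z_{t-1},X_t,\omega)\in\{1,\dots,2^B\},\qquad Y_t=o_t(Z_t,\omega).$$
The output is $Y_t$, and $\omega$ is a random seed independent of the stream. The clock and seed serve the whole model and are not charged to a weight. As in (1), arithmetic within one update is unrestricted.

A stream has **center** $\theta\in[-\frac14,\frac14]$ and **noise level** $s\in(0,1]$ if
$$\Big\|\sum_{t\in I}(X_t-\theta)\Big\|_{10}\le s\sqrt{|I|} \tag{2}$$
for every time interval $I$ with $|I|\le\max(1,s^2/\eta^2)$. Independence is not required.

### 3.2 Algorithm

RAFT takes $s$ as a parameter. Increase it to the least power of 4 that is at least $\max(s,\eta)$, and put $X_t'=Q_s(X_t)$. Estimates are stored modulo 1 and read out in $[-\frac12,\frac12)$. Let $\operatorname{near}(a;b,P)$ be the point of $b+P\mathbb Z$ in $[a-P/2,a+P/2)$.

**Stages.** An epoch has a resolution $\epsilon=4^{-J}$. Set
$$N=s/\epsilon,\qquad P_j=4^j\epsilon,\qquad n_j=\max(1,N^2/8^j).$$
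For $1\le j\le J$, stage $j$ reads a block of $n_j$ consecutive values $X'_t$, with mean $A_j$. Define
$$\theta_0=0,\qquad \theta_j=\operatorname{near}(A_j;\theta_{j-1},P_{j-1}).$$
The stage computes only $\theta_j \bmod P_j$, so it adds one base-4 digit. This residue is determined by $\theta_{j-1}\bmod P_{j-1}$ and $A_j\bmod P_j$. If $n_j>1$, the latter is obtained by summing the integers $X'_t/s$ in a counter modulo $n_jP_j/s=N/2^j$. If $n_j=1$, no counter is needed.

**Turns.** To run a task *in $g$ turns* over a set of labels, split the labels into $g$ equal groups and reserve $g$ consecutive time slots, each as long as the task. Draw a fresh uniform shift $U\in\mathbb Z/g\mathbb Z$ from the seed. A register whose label is in group $a$ performs the task in slot $a+U$. It keeps its content before that slot and holds the result afterwards. At any time, only one group needs working states.

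> **Algorithm 1: RAFT**
>
> Set $y\leftarrow X'_1$. For $\epsilon=s/4,\ s/16,\dots$, as long as $\epsilon\ge2^{11}\eta$:
>
> Let $K\ge1$ be the least power of 4 with $K^3\ge32N\eta/\epsilon$, and let $i=1+\log_4K$. Divide $\mathbb R/\mathbb Z$ into cells of width $K\epsilon$.
>
> 1. **Forget and rebuild.** In $K^2$ turns over the cells:
>    - Keep the center $u$ of the cell containing $y$, and erase $y$.
>    - For $j=1,\dots,i$, run stage $j$ in $2^{j-1}$ turns over the residues $\theta_{j-1}\bmod P_{j-1}$.
>    - Set $y\leftarrow\operatorname{near}(u;\theta_i,P_i)$.
> 2. **Check the high digits.** For $j=i+1,\dots,J$, in $K^3$ turns over the values of $y$, run stage $j$ and set $y\leftarrow\operatorname{near}(y;\theta_j,P_j)$. The stages with $n_j=1$ are instead performed together, in one update on one input.
>
> Output $u$ while $y$ is erased, and $y$ otherwise. After the last epoch, keep $y$ fixed.

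Before stage $j$ of Step 2 we have $y\equiv\theta_{j-1}\pmod{P_{j-1}}$, so the required residue is available.

Forgetting lets $K$ neighboring values share one counter. It costs squared error about $K^2\epsilon^2$, but at any given time a register pays this cost with probability at most $K^{-2}$.

## 4. Convergence Analysis

We first analyze rule (1), then give matching bounds for running averages, and then apply them to low-precision SGD. All proofs are in the appendix.

### 4.1 Convergence of the Rounded Running Mean

**Theorem 1.** *Suppose that $\sup_t\|X_t\|_2<\infty$, that $\frac1m\sum_{t\le m}X_t\to\theta$ in $L^2$, and that $\mathbb E|X_t-\theta|\to a$. Then rule (1) satisfies*
$$\limsup_{t\to\infty}\Big|\,\|Y_t-\theta\|_2-\sqrt{\eta a/2}\,\Big|\le\eta .$$

When $a\gg\eta$, the squared error settles near $\eta a/2$. Rounding the exact average once would add error at most $\eta/2$, or $\eta^2/4$ when squared.

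### 4.2 Convergence of RAFT and Its Optimality

Define
$$r(t)=\frac{s^2}{t}+\Big(\frac{s^2}{t}\Big)^{3/5}(s\eta)^{2/5}+\eta^2 .$$

**Theorem 2.** *RAFT is a $B$-bit accumulator. On every stream with center $\theta$ and noise level $s$, it satisfies $\mathbb E(Y_t-\theta)^2\le C\,r(t)$ for all $t\ge1$.*

The lower bound rests on an inequality that limits how much a machine can learn while it stays in a small set of states.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. Let $Z_0$ be constant, let $Z_t=F_t(Z_{t-1},\xi_t)$ take countably many values, and let $V$ be a bounded function of $Z_m$. Suppose that $\mathbb E\ell(\xi_1)=0$ and $\|\ell(\xi_1)\|_3\le\Lambda$. For a finite set $\mathcal N$ of pairs $(t,z)$, put $\tau=\sum_{t=0}^{m-1}\Pr((t,Z_t)\notin\mathcal N)$. Then*
$$\mathbb E\Big[V\sum_{t=1}^m\ell(\xi_t)\Big]\le2\Lambda\sqrt{\operatorname{Var}V}\,\big(|\mathcal N|^{1/3}+\tau^{1/2}\big).$$

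An accurate running average spends most of its time in states whose output is close to $\theta$. For a typical $\theta$ there are few such states, and we take them as $\mathcal N$.

**Theorem 3.** *Fix any $B$-bit accumulator and $s\in(0,1]$. Let $e_t$ be the supremum of $\|Y_t-\theta\|_2$ over i.i.d. Gaussian streams with mean $|\theta|\le\frac14$ and variance $s^2/4$. Then for every $m\ge1$,*
$$\frac1m\sum_{t=1}^m e_t\ge\frac{\sqrt{r(m)}}{C}.$$

These streams satisfy (2). Also $r(t)\le r(m)\,m/t$ for $t\le m$, so $\frac1m\sum_{t\le m}\sqrt{r(t)}\le2\sqrt{r(m)}$. Theorems 2 and 3 therefore match, and RAFT is optimal for all horizons at once. For $s\ge\eta$, the orders of the squared errors are as follows.

| Models averaged | Rule (1), Gaussian stream | Optimal running average |
|---|---|---|
| $t\le s/\eta$ | $s^2/t$ | $s^2/t$ |
| $s/\eta\le t\le(s/\eta)^{8/3}$ | $s\eta$ | $(s^2/t)^{3/5}(s\eta)^{2/5}$ |
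| $t\ge(s/\eta)^{8/3}$ | $s\eta$ | $\eta^2$ |

The middle term is the cost of remaining usable. If only one scheduled output is needed, the digit subroutine alone reaches error $O(\eta^2)$ after $O((s/\eta)^2)$ inputs. A running average needs order $(s/\eta)^{8/3}$.

### 4.3 Convergence for Strongly Convex Objectives

Let $f:\mathbb R^d\to\mathbb R$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. Assume an $M$-Lipschitz Hessian and a minimizer $w^*\in[-\frac14,\frac14]^d$. Low-precision SGD is
$$w_{t+1}=Q_\delta\big(w_t-\alpha\nabla\tilde f_t(w_t)\big).$$
The gradient samples are conditionally unbiased, with $\|\nabla\tilde f_t(w_t)-\nabla f(w_t)\|_{20}\le G$. We take $\alpha=\kappa\delta$ for a fixed $\kappa>0$; Yang et al. use $\kappa=\sqrt d/G$. The point $w_0$ is reached from the origin by $T_0=\lceil(\alpha\mu)^{-1}\log(1/\delta)\rceil$ warm-up steps.

The *Gaussian example* has $f(w)=\frac12(w-\theta)^2$, standard normal gradient noise and $\kappa=1$. It is the example in Theorem 3 of Yang et al., with an unknown minimizer.

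**Theorem 4.** *Let $\eta=\delta=2^{-B}$ be sufficiently small, and let $\hat w_T$ be the accumulator's output $T$ SGD steps after warm-up.*

*(a) Apply RAFT coordinatewise to $w_0,w_c,w_{2c},\dots$, with cycle length $c=\lceil1/(\alpha\mu)\rceil$ and the parameters in Appendix F. It uses at most $B$ bits per weight, and for all $T\ge1$,*
$$\mathbb E|\hat w_T-w^*|^2\le C'\Big(\frac1T+\Big(\frac\delta T\Big)^{3/5}+\delta^2\Big),$$
*where $C'$ depends only on $d,\mu,L,M,G,\kappa$.*

*(b) On the Gaussian example, rule (1) has $\liminf_T\mathbb E(\hat w_T-\theta)^2\ge\delta^{3/2}/20$ for every cycle length. This remains true for every step size $\alpha\in(0,2)$.*

*(c) On the Gaussian example, every $B$-bit accumulator, even one that receives all of $w_0,w_1,\dots$, satisfies for $T\ge T_0$*
$$\Big(\frac1T\sum_{t=1}^T\sup_{|\theta|\le1/4}\|\hat w_t-\theta\|_2\Big)^2\ge\frac1C\Big(\frac1T+\frac{(\delta/T)^{3/5}}{(\log T)^{1/5}}+\delta^2\Big).$$

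Thus the $O(\delta^2)$ noise ball of SWALP can be reached, by an average that stays usable, with no high-precision copy of the model. Giving the accumulator a fixed number of extra bits changes only the constants in (b) and (c).

### 4.4 Convergence for Arbitrary Sequences

RAFT can forget digits because later iterates let it recover them. Without an assumption such as (2), rule (1) cannot be improved, even at a single scheduled time.

**Theorem 5.** *Let $B\ge2$. For every sequence $x_1,\dots,x_m\in[-\frac14,\frac14]$ with mean $\bar x$, rule (1) has $\mathbb E(Y_m-\bar x)^2\le\eta/2$. If $m\ge2^{19}/\eta$, every $B$-bit accumulator has $\mathbb E(Y_m-\bar x)^2\ge2^{-30}\eta$ on some such sequence.*

## 5. Conclusion

A low-precision running average can track the exact one until about $s/\eta$ models have been averaged. The rounded running mean then stops improving, while an optimal accumulator continues at rate $t^{-3/5}$.

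Our lower bounds require the average to be read from its own register. A reader who also sees the live iterate has side information that they do not cover. It remains open to adapt to an unknown $s$, to remove the logarithm in Theorem 4(c), and to obtain constants that are useful at 8 bits.

# Appendices

## A. Overview

Appendices B and C prove Theorems 1 and 2. Appendix D proves Lemma 1, which is used for Theorems 3, 4 and 5 in Appendices E, F and G.

We use a standard inequality (see Rio, 2009, for the scalar case). If $U,\zeta$ are random vectors in $L^p$, $p\ge2$, and $\mathbb E[\zeta\mid U]=0$, then
$$\|U+\zeta\|_p^2\le\|U\|_p^2+(p-1)\|\zeta\|_p^2. \tag{3}$$
Indeed, $\lambda\mapsto\|U+\lambda\zeta\|_p^2$ has derivative zero at $0$, and Hölder's inequality bounds its second derivative by $2(p-1)\|\zeta\|_p^2$.

## B. Proof for Theorem 1

Put $\Delta_t=(X_t-Y_{t-1})/t$ and $\nu_t=Y_t-Y_{t-1}-\Delta_t$. Then $tY_t=(t-1)Y_{t-1}+X_t+t\nu_t$. With $\bar X_m$ the exact mean,
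$$Y_m=\bar X_m+\frac1m\sum_{t\le m}t\nu_t .$$
Given the whole stream, the $\nu_t$ are martingale differences. Since $Y_{t-1}$ is on the grid, the conditional variance of $\nu_t$ is a function $\psi(\Delta_t)$. It equals $\eta|\Delta_t|-\Delta_t^2$ if $|\Delta_t|\le\eta$, and it never exceeds $\eta^2/4$. Hence, with $e_m=\|Y_m-\theta\|_2$,
$$e_m^2=\|\bar X_m-\theta\|_2^2+\frac1{m^2}\sum_{t\le m}t^2\,\mathbb E\psi(\Delta_t),\qquad \eta|\Delta|-\Delta^2\le\psi(\Delta)\le\eta|\Delta|. \tag{4}$$

The quantity $t\,\mathbb E|\Delta_t|$ is within $e_{t-1}$ of $\mathbb E|X_t-\theta|$. So $e_m^2\le O(1)+\eta\max_{t<m}e_t$, and the sequence $e_m$ is bounded. The terms $\Delta_t^2$ therefore contribute $O(1/m)$ to (4). The upper and lower limits $\overline e,\underline e$ of $e_m$ satisfy
$$\overline e^{\,2}\le\tfrac\eta2(a+\overline e),\qquad \underline e^{\,2}\ge\tfrac\eta2(a-\overline e).$$
Let $\rho=\sqrt{\eta a/2}$. The first inequality gives $\overline e\le\rho+\eta/2$. If $\rho\ge\eta$, the second gives $\underline e^{\,2}\ge\rho^2-\eta\rho/2-\eta^2/4\ge(\rho-\eta)^2$. If $\rho<\eta$, the lower bound is trivial. ∎

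## C. Proof for Theorem 2

Rounding $s$ up changes $r(t)$ by at most a constant factor. Every block used has length one or at most $N^2\le(s/(2^{11}\eta))^2$, so (2) applies to it.

Fix an epoch. By minimality of $K$,
$$K^3\le\max(1,\,2^{11}N\eta/\epsilon)\le N\le1/\epsilon. \tag{5}$$
Since $N\ge4$ and $K$ are powers of 4, it follows that $i\le J$ and $8^i=8K^{3/2}<N^2$. Thus $n_j>1$ throughout Step 1. All label counts and turn counts are powers of 2, and by (5) the equal groups exist.

**Memory.** In either step, registers that are waiting or have finished need at most $2/\epsilon\le1/(2\eta)$ states in total.

In Step 1, the active group has $1/(K^3\epsilon)$ cells. During stage $j\le i$, each cell needs $4^{j-1}$ waiting states, $4^j$ finished states and $2^{j-1}\cdot N/2^j$ counting states. Their sum is at most $5K+N/2\le6N$. In Step 2, the active group has $1/(K^3\epsilon)$ values, each with at most $N$ counter states.

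The active states thus number at most $6N/(K^3\epsilon)\le6/(32\eta)$. The total is less than $1/\eta=2^B$.

**Time.** Step 1 reads $K^2\sum_{j\le i}2^{j-1}N^28^{-j}\le K^2N^2$ inputs. Step 2 reads at most $1+K^3N^28^{-i}\le1+K^2N^2$. By (5), the epoch has length at most
$$C\big(s^2\epsilon^{-2}+s^{8/3}\eta^{2/3}\epsilon^{-10/3}\big).$$
These bounds grow geometrically over epochs, so the time at which the epoch ends obeys the same bound. For each $t$ in the epoch, one of the two terms is therefore at least $t/C$. This gives
$$\epsilon^2\le C\,r(t). \tag{6}$$

**The digits.** Given the stream, the errors $X'_t-X_t$ are independent, centered and bounded by $s$. By (3), $X'$ satisfies the bound in (2), with $4s$ in place of $s$, on the blocks used.

Given all of $X'$ and all earlier shifts, each new slot index is uniform. The slot indices, and hence the blocks read by the register, are therefore independent of $X'$. It follows that
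$$\|A_j-\theta\|_{10}\le4s/\sqrt{n_j}\le4\epsilon\,8^{j/2}.$$
Call stage $j$ *bad* if $|A_j-\theta|\ge P_{j-1}/4$. By Markov's inequality, this has probability at most $64^{10}32^{-j}$. Let $k$ be the last bad stage, with $k=0$ if there is none. Then
$$\mathbb EP_k^2\le\epsilon^2\Big(1+64^{10}\sum_{j\ge1}16^j32^{-j}\Big)\le C\epsilon^2. \tag{7}$$

If $k<J$, then $|\theta_{k+1}-\theta|\le P_k/2+|A_{k+1}-\theta|<\frac34P_k$. For $j\ge k+2$, induction gives
$$|\theta_{j-1}-A_j|<\tfrac34P_k+\tfrac14P_{j-1}<\tfrac12P_{j-1},$$
so $\theta_j=\theta_{j-1}$. Hence
$$|\theta_j-\theta|\le P_k\quad\text{for all }j>k. \tag{8}$$
The epoch ends with $y\equiv\theta_J\pmod1$. Its distance to $\theta$ on the circle is at most $P_k$: this follows from (8) if $k<J$, and from $P_J=1$ otherwise. This bound does not involve earlier epochs.

**The output during an epoch.** Lift the initial $y$ to the real number nearest $\theta$, and let $e$ be its error. Then $\|e\|_2\le C\epsilon$, by the previous epoch or by $\|X'_1-\theta\|_2\le4s$.

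Let $y_{i-1}=u$ and $y_j=\operatorname{near}(y_{j-1};\theta_j,P_j)$ for $j\ge i$. These are lifts of the successive outputs. Since the cell width is $P_{i-1}$,
$$|y_j-\theta|\le e+\tfrac12\sum_{l=i-1}^jP_l\le e+\tfrac23P_j\qquad(j\ge i-1).$$
Put $R=\max(e,P_k)$ and take $j\ge i$. If $P_j\le6R$, this gives $|y_j-\theta|\le5R$. If $P_j>6R$, then $j>k$, and (8) gives
$$|y_{j-1}-\theta_j|\le e+P_j/6+P_k<P_j/2 .$$
In that case $y_j=\theta_j$, whose error is at most $R$.

So every output other than $u$ is within $5R$ of $\theta$ on the circle. The output $u$ is within $e+K\epsilon/2$, and at any fixed time it is used with probability at most $K^{-2}$. The mean squared distance on the circle is therefore at most
$$25\,\mathbb ER^2+2\,\mathbb Ee^2+2(K\epsilon/2)^2K^{-2}\le C\epsilon^2 .$$
Because $|\theta|\le\frac14$, the error of the representative in $[-\frac12,\frac12)$ is at most three times the distance on the circle. With (6), this proves the bound during every epoch.

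At $t=1$ the squared error is at most $Cs^2$. After the last epoch, or if there is none, the last resolution is below $2^{13}\eta$, so the squared error is at most $C\eta^2$. ∎

## D. Proof for Lemma 1

The martingale $V_t=\mathbb E[V\mid\xi_1,\dots,\xi_t]$ is a function of $Z_t$. Put $D_t=V_{t+1}-V_t$, $\ell_t=\ell(\xi_{t+1})$, $p_t(z)=\Pr(Z_t=z)$ and $v=\sqrt{\operatorname{Var}V}$. With sums over $0\le t<m$,
$$\mathbb E\Big[V\sum_t\ell_t\Big]=\sum_t\mathbb E[D_t\ell_t],\qquad\sum_t\mathbb ED_t^2=v^2 .$$

Run an independent copy of the machine, marked by primes, and condition on $(Z_t,Z'_t)$. If the states differ, Jensen's inequality shows that the conditional mean of $|V_{t+1}-V'_{t+1}|$ is at least $|V_t-V'_t|$. If both equal $z$, then $V_t=V_t'$ and $D_t,D_t'$ are independent and centered. The conditional mean is then at least $\mathbb E[|D_t|\mid Z_t=z]$. This second case has probability $p_t(z)^2$, so
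$$\mathbb E|V_{t+1}-V'_{t+1}|\ge\mathbb E|V_t-V'_t|+\mathbb E\big[p_t(Z_t)|D_t|\big].$$
Summing over $t$ gives
$$\sum_t\mathbb E\big[p_t(Z_t)|D_t|\big]\le\mathbb E|V-V'|\le\sqrt2\,v .$$

Let $\chi_t$ be the indicator of $(t,Z_t)\in\mathcal N$. Since $\ell_t$ is independent of $Z_t$, Hölder's inequality gives
$$\sum_t\mathbb E\big[\chi_t|D_t\ell_t|\big]\le\Big(\sum_t\mathbb E\big[p_t(Z_t)|D_t|\big]\Big)^{1/3}\Big(\sum_t\mathbb ED_t^2\Big)^{1/3}\Big(\sum_t\mathbb E\frac{\chi_t|\ell_t|^3}{p_t(Z_t)}\Big)^{1/3}\le2^{1/6}v\Lambda|\mathcal N|^{1/3}.$$
By Cauchy–Schwarz, $\sum_t\mathbb E[(1-\chi_t)|D_t\ell_t|]\le v\Lambda\sqrt\tau$. Adding the two bounds proves the lemma. ∎

We will apply the lemma conditionally on a parameter and a seed. By Cauchy–Schwarz and Jensen's inequality, the averaged bound holds with the conditional variance, $|\mathcal N|$ and $\tau$ replaced by their expectations.

## E. Proof for Theorem 3

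**A bound for Gaussian inputs.** Consider a seeded machine driven by i.i.d. Gaussian inputs $\xi_t$ with mean $\theta$ and variance $\sigma^2$. Suppose its bounded final output $V$ has $\|V-\theta\|_2\le\epsilon\le\frac18$ for every $|\theta|\le\frac14$.

The score $\ell(\xi)=(\xi-\theta)/\sigma^2$ has $\|\ell\|_3\le2/\sigma$, and $\frac{d}{d\theta}\mathbb E_\theta V=\mathbb E_\theta[V\sum_t\ell(\xi_t)]$. Take $\theta$ uniform on $[-\frac14,\frac14]$. The mean of this derivative is
$$2(\mathbb E_{1/4}V-\mathbb E_{-1/4}V)\ge1-4\epsilon\ge\tfrac12 .$$
The mean conditional variance of $V$ given $(\theta,\omega)$ is at most $\epsilon^2$. For any sets $\mathcal N(\theta,\omega)$, Lemma 1 yields
$$\sigma\le8\epsilon\big((\mathbb E|\mathcal N|)^{1/3}+(\mathbb E\tau)^{1/2}\big). \tag{9}$$

**The outer terms.** Clip all outputs to $[-\frac14,\frac14]$, which cannot increase any error. Set $\sigma=s/2$ and $\epsilon=\frac2m\sum_{t\le m}e_t$. Since $r(m)\le3$, we may assume $\epsilon\le\frac18$. Choose $m'\le m$ with $e_{m'}\le\epsilon$, and let $V=Y_{m'}$.

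Taking $\mathcal N=\emptyset$ in (9) gives $\epsilon^2\ge\sigma^2/(64m)$. Given $\omega$, the output $V$ has at most $1/\eta$ possible values. With probability at least $\frac12$, the uniform $\theta$ is at distance at least $\eta/8$ from all of them. Thus $\epsilon^2\ge\eta^2/128$.

**The middle term.** This term is at most $s^2+\eta^2$, so we are done if $\epsilon\ge\sigma/32$. Otherwise set $K=32\epsilon\sqrt m/\sigma$ and
$$\mathcal N=\{(t,z):1\le t<m',\ |o_t(z,\omega)-\theta|\le Ke_t\}.$$
Each pair belongs to $\mathcal N$ with probability at most $4Ke_t$, so $\mathbb E|\mathcal N|\le2Km\epsilon/\eta$. Chebyshev's inequality gives $\mathbb E\tau\le1+m/K^2$, and hence $8\epsilon(\mathbb E\tau)^{1/2}\le\sigma/2$. Now (9) implies $\sigma\le16\epsilon(2Km\epsilon/\eta)^{1/3}$, that is,
$$\epsilon^5\ge2^{-18}\sigma^4\eta\,m^{-3/2}.$$
Raising this to the power $2/5$ gives the middle term of $r(m)$. ∎

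## F. Proof for Theorem 4

Write $x_t=w_t-w^*$.

**Part (a).** Constants here may depend on $d,\mu,L,M,G,\kappa$. We have $x_{t+1}=x_t-\alpha\nabla f(w_t)+\zeta_t$, where the $\zeta_t$ are martingale differences with $\|\zeta_t\|_{20}\le\alpha G+\delta\sqrt d=O(\delta)$. For $\alpha\le1/L$, the gradient step contracts by $1-\alpha\mu$. By (3),
$$\|x_{t+1}\|_{20}^2\le(1-\alpha\mu)\|x_t\|_{20}^2+O(\delta^2).$$
After warm-up, therefore, $\|x_t\|_{20}^2=O(\delta)$.

Let $H=\nabla^2f(w^*)$ and $\Gamma=(I-\alpha H)^c$, whose operator norm is at most $1/\mathrm e$. Using $|\nabla f(w_t)-Hx_t|\le\frac M2|x_t|^2$ and unrolling one cycle,
$$x_{c(k+1)}=\Gamma x_{ck}+\gamma_k+\beta_k .$$
Here $\gamma_k=\sum_{l<c}(I-\alpha H)^{c-1-l}\zeta_{ck+l}$ are martingale differences, and $\|\gamma_k\|_{10}^2=O(c\delta^2)=O(\delta)$ by (3). The remainder satisfies $\|\beta_k\|_{10}\le c\alpha\frac M2\sup_t\|x_t\|_{20}^2=O(\delta)$.

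Sum over $n$ consecutive values of $k$. Then $(I-\Gamma)\sum x_{ck}$ equals $\sum\gamma_k+\sum\beta_k$ plus two boundary terms of norm $O(\sqrt\delta)$. For some $C_1\ge1$, this gives
$$\Big\|\sum x_{ck}\Big\|_{10}\le C_1\big(\sqrt{\delta n}+\delta n\big).$$
Run RAFT with $s=2C_1\sqrt\delta$ and with gap $\eta'$ equal to the least power of 2 that is at least $2C_1\delta$. This uses at most $B$ bits. Since $(s/\eta')^2\le1/\delta$, each coordinate satisfies (2). After $T$ steps, at least $T/c$ models have been read, and $c=O(1/\delta)$. Theorem 2 gives the claim.

**Part (b).** Fix $\alpha\in(0,2)$. The chain on $\delta\mathbb Z$ has positive probability for every transition. It satisfies $\mathbb E[x_{t+1}\mid x_t]=(1-\alpha)x_t$ and
$$\mathbb Ex_{t+1}^2\le(1-\alpha)^2\mathbb Ex_t^2+\alpha^2+\delta^2/4 .$$
Its second moments are bounded, so it converges to a stationary law, and $\mathbb E|x_t|$ converges to the stationary value $a$. Correlations decay geometrically, so the averages along any cycle length tend to $\theta$ in $L^2$. Theorem 1 thus applies, and it remains to bound $a$.

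Let $\rho=\sqrt\delta$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=\mathbf 1_{[-2\rho,2\rho]}$. The increment $\Delta=x_{t+1}-x_t$ lies in $\delta\mathbb Z$. For $|x|\le\rho$,
$$\phi(x+\Delta)-\phi(x)-\phi'(x)\Delta\ge\tfrac12|\Delta|\min(|\Delta|,\rho)\ge\tfrac\delta2|\Delta| .$$
For other $x$ the left side is nonnegative. Since rounding is unbiased, $\mathbb E[|\Delta|\mid x_t]\ge\alpha\sqrt{2/\pi}\ge2\alpha/3$. Take stationary expectations, using $|\phi'|\le2\rho$ and Markov's inequality:
$$0\ge-2\rho\alpha a+\tfrac{\alpha\delta}3\,(1-a/\rho).$$
Hence $a\ge\sqrt\delta/7$. Theorem 1 gives $\liminf\|\hat w_T-\theta\|_2\ge\delta^{3/4}/\sqrt{14}-\delta$, which proves (b) for small $\delta$.

**Part (c).** The chain can be written as $w_{t+1}=Q_\delta((1-\delta)w_t+\delta\xi_{t+1})$, with i.i.d. Gaussian $\xi_t$ of mean $\theta$ and variance 1. Include the rounding randomness in the seed. The pair (iterate, register) is then a countable-state machine driven by the $\xi_t$ from the start of warm-up. So (9) applies with $\sigma=1$.

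Clip the outputs, let $e_t=\sup_\theta\|\hat w_t-\theta\|_2$, and set $\epsilon=\frac2T\sum_{t\le T}e_t$. Assume $\epsilon\le\frac18$, and choose $T'\le T$ with $e_{T'}\le\epsilon$. At most $2T$ inputs have been read by then. As in Appendix E,
$$\epsilon^2\ge\frac1{128\,T},\qquad\epsilon^2\ge\frac{\delta^2}{128}.$$
For small $\delta$ we have $T_0\le\delta^{-3/2}$, so $(\delta/T)^{3/5}\le1/T_0$. We are therefore done if $\epsilon\sqrt{T_0+1}\ge1/32$. Otherwise put $K=32\epsilon\sqrt{2T}$, which is at most $\sqrt T$.

The noise $x_{t+1}-(1-\delta)x_t$ is conditionally sub-Gaussian with variance proxy $\frac54\delta^2$. After warm-up, $x_t$ is a deterministic term of size at most $\delta$ plus a centered sub-Gaussian variable with proxy $\frac54\delta$. Hence $\Pr(|x_t|>W)\le1/T\le K^{-2}$ for $W=C\sqrt{\delta\log T}$.

Let $\mathcal N$ consist of the pairs $(t,(w,z))$ with $1\le t<T'$, $|w-\theta|\le W$, and output within $Ke_t$ of $\theta$. There are at most $C\sqrt{(\log T)/\delta}$ such grid values $w$. Therefore
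$$\mathbb E|\mathcal N|\le CKT\epsilon\,\delta^{-3/2}\sqrt{\log T},\qquad\mathbb E\tau\le T_0+1+2T/K^2 .$$
The second bound gives $8\epsilon(\mathbb E\tau)^{1/2}\le\frac12$. Then (9) yields $\epsilon^5\ge(\delta/T)^{3/2}/(C\sqrt{\log T})$, which gives the middle term. ∎

## G. Proof for Theorem 5

Rule (1) stays in $[-\frac14,\frac14]$, so $|\Delta_t|\le1/(2t)$. The computation in (4) gives $\mathbb E(Y_m-\bar x)^2\le\frac{\eta}{2m^2}\sum_{t\le m}t\le\eta/2$.

For the lower bound, let $k=2^{18}/\eta$ and $h=\lfloor m/(2k)\rfloor\ge m/(4k)$. Encode $b\in\{0,1\}^{2k}$ as $m-2kh$ zeros followed by each $b_l/4$ repeated $h$ times. Suppose that an accumulator has mean squared error below $2^{-30}\eta$ on all these sequences. Clip its output to $[0,\frac14]$ and put $V=4mY_m/h$. Then $\mathbb E(V-\sum_lb_l)^2\le k/16$ for every $b$.

Let the first $k$ bits be $O$ ones followed by zeros, with $O$ uniform on $\{0,\dots,k\}$. Let the last $k$ bits be independent fair coins with sum $H$. Since $\|H-k/2\|_2=\sqrt k/2$,
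$$\mathbb E[V(H-k/2)]\ge k/4-k/8=k/8,\qquad\mathbb E(V-O-k/2)^2\le k .$$

Let $v_t(z)$ be the expected value of $V$, given the seed, when the register is in state $z$ after $t$ of the coins. This function does not depend on $O$. Define
$$\mathcal N=\{(t,z):0\le t<k,\ |v_t(z)-O-k/2|\le16\sqrt k\}.$$
Each pair belongs to $\mathcal N$ with probability at most $33/\sqrt k$, so $\mathbb E|\mathcal N|\le33\sqrt k/\eta$. Jensen's inequality gives $\mathbb E(v_t(Z_t)-O-k/2)^2\le k$, so $\mathbb E\tau\le k/256$.

Apply Lemma 1 to the coins, given $(O,\omega)$, with $\ell(b)=b-\frac12$ and $\Lambda=\frac12$. The mean conditional variance of $V$ is at most $k$, and we obtain
$$\frac k8\le\sqrt k\,\Big(\big(33\sqrt k/\eta\big)^{1/3}+\frac{\sqrt k}{16}\Big).$$
This implies $k\le33\cdot2^{12}/\eta<2^{18}/\eta$, a contradiction. ∎
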